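# Minimizing Uncertainty in Conjunctive Pipelines by Tracing Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to spend a budget of human checks on a data pipeline so that its outputs become as certain as possible. Dalvi, Parameswaran and Rastogi posed this problem and found it intractable already for dags of AND nodes. We show that a logarithmic factor of extra queries overcomes this. Suppose that fan-in is bounded and every item is correct with at least constant probability. Then a deterministic polynomial-time strategy with $O(k\log n\log(1/\varepsilon))$ queries removes a $1-\varepsilon$ fraction of the uncertainty removed by the optimal adaptive strategy with $k$ queries. Depth, fan-out and treewidth are unrestricted. With arbitrary probabilities, a polylogarithmic factor suffices to approach the uncertainty left by the best set of $k$ queries. We also prove that a logarithmic factor is necessary unless P = NP. Assuming the hardness of densest subgraph, the main result fails if any one of its hypotheses is dropped.

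## 1 Introduction

A data pipeline derives items from other items using operators that sometimes err. Outputs with a common ancestor are correlated, so checking one item can tell us about many others. Dalvi, Parameswaran and Rastogi [5] asked which $k$ items a human should check to minimize the remaining uncertainty. For trees, they gave fast algorithms for the best next query. For *conjunctive* pipelines, where an item can be correct only if all its inputs are, they report that choosing the best next query and choosing the best $k$ queries are both PP-hard.

This leaves open whether a whole budget can be spent nearly optimally on a dag. There are two obstacles. An incorrect item has many possible causes, so after several answers even the posterior is hard to compute. Also, the best next query can be a poor guide.

**Example 1.1.** *Take $m$ records, each wrong with probability $1/m$, merged pairwise by a balanced tree of error-free AND nodes. Add $m$ isolated records, each wrong with probability $3/m$. Uncertainty is the total variance of the $2m$ records, and $m\ge 8$ is a power of two. A single query in the tree removes at most $1/m$ of uncertainty, so the best next query is always an isolated record. With $k=\log_2 m+1$ queries, this rule removes at most $3k/m$. Binary search in the tree finds a wrong record with probability at least $1-1/e$, and removes more than $0.4$.*

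We handle both obstacles with one rule: *whenever an item is found incorrect, trace the error back to an operator that caused it.* Tracing keeps the posterior a product distribution. It also turns the choice of queries into a maximum coverage problem, whose optimum bounds the value of every adaptive strategy. Table 1 lists the resulting guarantees.

| Pipelines | Benchmark with $k$ queries | Our queries, divided by $k$ | Guarantee |
|---|---|---|---|
| DAG(∧) | best strategy | $O(\tau\rho^{-2}\log(1/\varepsilon))$ | $1-\varepsilon$ of its gain |
| DAG(∧), $k\ge\tau$ | best strategy | $1$ | $\rho^2/(4\tau)$ of its gain |
| DAG(∧) | best set | $O(\tau\Lambda(\Lambda+1/\varepsilon))$ | $1+\varepsilon$ times its uncertainty, plus $\eta$ |
| DAG(∧), no confidence in $(1-\delta,1)$ | best strategy | $O(\delta^{-1}\Lambda(\Lambda+1/\varepsilon))$ | $1+\varepsilon$ times its uncertainty, plus $\eta$ |

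Table 1: Algorithms. Here $\tau=O(\Delta\log n)$ for fan-in $\Delta$, $\rho$ is the least nonzero probability that an item is correct, and $\Lambda=\ln(W/\eta)$ for total output weight $W$.

### 1.1 Related Work

The problem is one of optimizing value of information. Krause and Guestrin give a greedy guarantee under independence assumptions that imply submodularity [7], and optimal plans for chains [8]. Our objective is not submodular [5]. The guarantee of Golovin, Krause and Ray [6] for identifying a hypothesis class grows with $\log(1/p_{\min})$, where $p_{\min}$ is the least probability of a joint outcome. Here that is at least the number of uncertain operators. Work on diagnosing multiple faults uses greedy rules with approximate inference [16, 2]. We know of no earlier polylogarithmic guarantee for this objective on conjunctive dags of arbitrary shape.

Several of our ingredients have precedents. Bisection for a single fault in a dag of bounded in-degree is analyzed by Courtiel, Dorbec and Lecoq [4]. The fact that isolating one defective item restores independence among the unresolved items goes back to nested group testing [15], where arbitrary groups may be tested. Our bounds on the benchmark are elementary relatives of the OSSS inequality [12] and of Newman's covariance inequality [11].

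The closest algorithmic work is by Blanc, Lange and Tan [3]. They evaluate a Boolean function by querying influential *inputs*, with total influence as a potential. Section 6 adapts that argument. Their benchmark learns one input per query. Ours may query internal nodes, and one such query can clear arbitrarily many operators.

## 2 Problem Statement

**Execution Graph:** We use the model of [5]. A pipeline $G$ is a dag with $n$ nodes, each labeled ∧ or ∨. Node $v$ has an independent bit $X_v$, which equals 1 with rational probability $p_v$, its *confidence*. It is *faulty* if $X_v=0$. It is *correct*, written $Y_v=1$, if $X_v=1$ and all its parents (for ∧) or at least one of them (for ∨) are correct. Roots are ∧-nodes. DAG(∧) is the class with only ∧-nodes, and DAG(2,∧) is its subclass with two layers.

The *lineage* $A(v)$ consists of $v$ and its ancestors. For a set $S$, put $A(S)=\bigcup_{v\in S}A(v)$ and $p(S)=\prod_{v\in S}p_v$. Let $P_v=\Pr(Y_v=1)$, which in DAG(∧) equals $p(A(v))$. Call $v$ *live* if $P_v>0$. Let $\rho$ be the least $P_v$ over live nodes, and let $\Delta\ge1$ bound the fan-in. Logarithms are binary unless written $\ln$.

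**Output Uncertainty:** Each output $l$ has a weight $w_l>0$, and $W=\sum_l w_l$. We allow any node to be an output, which is equivalent to the weighted leaves of [5]. The uncertainty of $G$ is
$$I(G)=\sum_l w_lP_l(1-P_l).$$

A query reveals $Y_v$ for any chosen node $v$. A *strategy* $\pi$ chooses each query from the earlier answers. A fixed set of queries is a special case. Let $g_l$ be the posterior probability that $Y_l=1$ given the transcript. The *remaining uncertainty* and the *gain* of $\pi$ are
$$I(\pi)=\sum_l w_l\,\mathbb E[g_l(1-g_l)],\qquad \Gamma(\pi)=I(G)-I(\pi).$$
Since $g_l$ is a conditional expectation of $Y_l$,
$$\Gamma(\pi)=\sum_l w_l\operatorname{Var}(g_l)=\sum_l w_l\,\mathbb E[Y_l(g_l-P_l)].\tag{1}$$
A randomized strategy is a mixture of deterministic ones, so benchmarks can be taken to be deterministic.

**Problem 1 (Best-k).** *Find a set of at most $k$ queries that leaves the least uncertainty. Denote this value by $\mathrm{BEST}_k$.*

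**Problem 2 (Adaptive-k).** *Find a strategy with at most $k$ queries that leaves the least uncertainty. Denote this value by $\mathrm{OPT}_k$, and put $\Gamma_k=I(G)-\mathrm{OPT}_k$.*

A strategy runs in polynomial time if each next query can be computed in polynomial time. All our query bounds hold on every run.

## 3 Summary of main results

Put $\tau=1+(\Delta+1)(1+\lfloor\log\max_v|A(v)|\rfloor)$. Then $\tau=O(\Delta\log n)$, and $\tau$ is constant when fan-in and depth are.

**Theorem 3.1.** *For $G\in$ DAG(∧) and $\varepsilon\in(0,1)$, a deterministic polynomial-time strategy has gain at least $(1-\varepsilon)\Gamma_k$. It uses $\tau\lceil2\rho^{-2}\ln(1/\varepsilon)\rceil$ rounds of at most $k$ queries each, and it outputs the exact posterior.*

Section 4 describes tracing, and Section 5.1 proves the theorem. Section 5.2 shows that its hypotheses are needed. Admitting unlikely items, one layer of ∨-nodes, or unbounded fan-in makes the problem hard even with $2^{(\log n)^{0.99}}$ times the budget. The same holds if all queries must be chosen in advance.

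Section 6 removes the dependence on $\rho$ by approximating the remaining uncertainty instead of the gain. Appendix A extends Theorem 3.1 to entropy and classification error.

## 4 Tracing Errors

Throughout this section, $G\in$ DAG(∧).

### 4.1 Probes

A *probe* of $v$ first queries $v$, and stops if $v$ is correct. Otherwise it maintains:

- an incorrect node $c$, initially $v$;
- the union $C$ of the lineages of the nodes it has found correct;
- the suspects $R=A(c)\setminus C$, which always include $c$.

In each stage, walk up from $c$ to a node $x$ such that $|A(x)\cap R|>|R|/2$ but no parent of $x$ has this property. Query the parents of $x$ one at a time. At the first incorrect parent, make it the new $c$ and end the stage. If all parents are correct, query $x$. If $x$ is incorrect, return it. Otherwise end the stage.

A stage makes at most $\Delta+1$ queries, and unless it returns, it at least halves $|R|$. So a probe makes at most $\tau$ queries.

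Suppose the probe returns $x$. Its answers imply
$$X_x=0\quad\text{and}\quad X_i=1\text{ for all }i\in C.$$
Conversely, this event forces every answer. Each node found correct has its lineage in $C$, and each node found incorrect has $x$ in its lineage. So the transcript is *equivalent* to this event. If $v$ was correct, the transcript is equivalent to $X=1$ on $A(v)$.

Intersections of such events again just fix some of the bits. Thus we have:

**Lemma 4.1.** *After any probes, run in sequence or in parallel, the posterior is a pipeline $G'$ obtained from $G$ by setting some confidences to 0 or 1. Each new probability $P'_v$ is either 0 or at least $P_v$. In particular, $\rho$ does not decrease.*

### 4.2 Comparing with a benchmark

Fix a strategy $\pi$ and a live output $l$. Let $X^l$ be $X$ with all bits in $A(l)$ set to 1. It has the law of $X$ given $Y_l=1$. Let $D_l$ be the event that $\pi$ has different transcripts on $X$ and $X^l$. Then
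$$\mathbb E[Y_l(g_l-P_l)]=P_l\,\mathbb E[g_l(X^l)-g_l(X)]\le P_l\Pr(D_l).$$
Outputs that are not live contribute nothing, and we omit them from sums. By (1),
$$\Gamma(\pi)\le\sum_l w_lP_l\Pr(D_l).\tag{2}$$

Now suppose we make some probes, reach $G'$, and then run $\pi$ from its beginning. By concavity, the expected uncertainty left is at most $I(\pi)$. Writing $\Gamma_{G'}$ for gain measured in $G'$, we get
$$\mathbb E\,\Gamma_{G'}(\pi)\ge\mathbb E\,I(G')-I(\pi).\tag{3}$$

## 5 Adaptive-k Problem

### 5.1 DAG(∧)

Define the *stake* of a node $i$ and the *coverage* of a set $S$ by
$$s_i=\sum_{l:\,i\in A(l)}w_lP_l,\qquad F(S)=\sum_{i\in A(S)}(1-p_i)s_i.$$
Let $F^*$ be the maximum of $F(S)$ over sets of at most $k$ live nodes.

We first bound the benchmark. Let $\pi$ make at most $k$ queries. We may assume they are all to live nodes, since the other answers are known. Let $Q$ be the random set that $\pi$ queries on $X$.

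If $D_l$ occurs, some $i\in A(l)\cap A(Q)$ is faulty. The event $i\in A(Q)$ is independent of $X_i$, because the answers preceding the first query with $i$ in its lineage do not involve $X_i$. Hence
$$\Pr(D_l)\le\sum_{i\in A(l)}(1-p_i)\Pr(i\in A(Q)).$$
Substituting in (2) gives $\Gamma(\pi)\le\mathbb E F(Q)$. Thus we have:

**Lemma 5.1.** $\Gamma_k\le F^*$.

Next, probe every node of a set $S$ of live nodes. Let $C$ be the union of the lineages of the correct members of $S$. When $Y_l=1$, no fault is found in $A(l)$, so Lemma 4.1 gives
$$P'_l\ge\frac{P_l}{p(A(l)\cap C)}\ge P_l\Big(1+\sum_{i\in A(l)\cap C}(1-p_i)\Big).$$
If $i\in A(v)$ for some $v\in S$, then
$$\Pr(Y_l=1,\ i\in C)\ge\Pr(Y_l=Y_v=1)\ge P_lP_v\ge\rho^2.$$
Inserting both bounds in (1) gives:

**Lemma 5.2.** *Probing a set $S$ of live nodes has gain at least $\rho^2F(S)$.*

**Algorithm:** Work in phases. In each phase, compute the stakes in the current posterior pipeline. Select up to $k$ live nodes, each time taking one that increases $F$ the most. Probe them in parallel, and update the confidences by Lemma 4.1. All the numbers involved have polynomial bit length.

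*Proof of Theorem 3.1.* $F$ is a weighted coverage function, so $j$ greedy choices reach at least $(1-e^{-j/k})F^*$ [10]. By Lemmas 5.1 and 5.2, a phase that starts from $G'$ gains at least $(\rho^2/2)\Gamma_{G'}(\pi)$, for every $k$-query strategy $\pi$.

Let $\pi$ be optimal for $G$. Let $G_t$ be the pipeline after $t$ phases, and put $x_t=\mathbb E I(G_t)-\mathrm{OPT}_k$. By (3), $x_{t+1}\le(1-\rho^2/2)x_t$. Since $x_0=\Gamma_k$, we have $x_t\le\varepsilon\Gamma_k$ after $\lceil2\rho^{-2}\ln(1/\varepsilon)\rceil$ phases. Each phase takes at most $\tau$ rounds. ∎

To stay within the original budget, run one phase with $j=\lfloor k/\tau\rfloor$ probes. If $k\ge\tau$, then $1-e^{-j/k}\ge j/(2k)\ge1/(4\tau)$. This gives:

**Corollary 5.3.** *For $k\ge\tau$, a deterministic polynomial-time strategy with at most $k$ queries has gain at least $\rho^2\Gamma_k/(4\tau)$.*

### 5.2 Hardness

For constant $\Delta$ and $\rho$, Theorem 3.1 reaches inverse-polynomial accuracy with $O(k\log^2n)$ queries. A reduction from set cover, given in Appendix B.1, shows that one logarithm is needed.

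**Theorem 5.4.** *There is a constant $c>0$ such that, unless P = NP, no deterministic polynomial-time strategy guarantees gain $(1-n^{-2})\Gamma_k$ with $ck\log n$ queries. This holds on DAG(∧) with $\Delta=2$ and $\rho\ge0.99$.*

For the other limits we use the following assumption.

**Assumption D.** *For every $\beta\in(0,1)$, no randomized polynomial-time algorithm, given an $N$-vertex graph and an integer $\kappa$, distinguishes between these cases: the graph has a $\kappa$-clique; or every $\kappa$ vertices span at most $2^{-(\log N)^\beta}\binom\kappa2$ edges.*

Manurangsi [9, Theorem 1] derives this gap from the hypothesis that, for every $c>0$, 3SAT on $m$ variables cannot be solved in time $O(2^{m^{1-c}})$. His reduction is deterministic, so Assumption D follows from the randomized form of that hypothesis.

**Theorem 5.5.** *Fix $\beta\in(0,1)$ and let $g=2^{(\log n)^\beta}$. Under Assumption D, no polynomial-time strategy with $gk$ queries guarantees gain $\Gamma_k/g$ on any of the following classes:*

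- *(a) DAG(∧) with $\Delta=3$;*
- *(b) pipelines with $\Delta=3$, $\rho\ge0.99$, and at most one ∨-node on each path;*
- *(c) DAG(2,∧) with $\rho\ge0.99$.*

*Moreover:*

- *(d) on DAG(∧) with $\Delta=2$ and $\rho\ge0.99$, no polynomial-time algorithm always finds a set of at most $gk$ queries with gain at least $(I(G)-\mathrm{BEST}_k)/g$.*

The proof is in Appendices B.2–B.5. By Corollary 5.3 and part (d), there is a single class on which the adaptive problem has a logarithmic approximation (for $k\ge\tau$) and the batch problem has no polylogarithmic one.

## 6 Arbitrarily Unlikely Items

We now allow any $\rho$. Fix $\varepsilon\in(0,1]$ and $0<\eta\le W/e$, and put $\Lambda=\ln(W/\eta)$. For $G\in$ DAG(∧), define
$$c(v)=\sum_l w_l\operatorname{Cov}(Y_l,Y_v),\qquad H(G)=\sum_l w_lP_l\ln(1/P_l).$$
The score $c(v)$ is easy to compute, since
$$\operatorname{Cov}(Y_l,Y_v)=\Pr(Y_l=Y_v=1)\,\big(1-p(A(l)\cap A(v))\big).$$

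Suppose we probe $v$ and reach $G'$. When $Y_l=1$ we have $P'_l\ge P_l$. When also $Y_v=1$, we have $P'_l=P_l/p(A(l)\cap A(v))$. Using $\ln(1/z)\ge1-z$,
$$H(G)-\mathbb E H(G')=\sum_l w_l\,\mathbb E\big[Y_l\ln(P'_l/P_l)\big]\ge c(v).\tag{4}$$

The potential $H$ is comparable to the uncertainty. For $0<z\le1$, we have $z\ln(1/z)\le1-z$ and $1+\ln(1/z)\le\Lambda+e^{-\Lambda}/z$. Therefore
$$z\ln(1/z)\le z(1-z)\big(1+\ln(1/z)\big)\le\Lambda z(1-z)+e^{-\Lambda},$$
and so
$$H(G)\le\Lambda I(G)+\eta.\tag{5}$$

**Lemma 6.1.** *Fix a strategy $\pi$ and $K\ge1$. Suppose that in every posterior pipeline $G'$ we probe a node $v$ whose score in $G'$ satisfies $\Gamma_{G'}(\pi)\le Kc(v)$. After $O(K\Lambda(\Lambda+1/\varepsilon))$ probes, the expected uncertainty is at most $(1+\varepsilon)I(\pi)+\eta$.*

*Proof.* Let $G_t$ be the pipeline after $t$ probes. Put $x_t=\mathbb EI(G_t)-I(\pi)$ and $y=\varepsilon I(\pi)+\eta$. By (3) and (4), probe $t+1$ lowers $\mathbb EH$ by at least $x_t/K$. The sequence $x_t$ is nonincreasing and $H\ge0$. So for $s<t$, (5) gives
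$$(t-s)x_t/K\le\mathbb EH(G_s)\le\Lambda(x_s+y/\varepsilon).$$
Taking $t-s=\lceil4K\Lambda\rceil$ gives $x_t\le\max(x_s,y/\varepsilon)/2$. Since $x_0\le W\le e^\Lambda y/\varepsilon$, after $\lceil2\Lambda\rceil$ such blocks we have $x_t\le y/\varepsilon$. Another $\lceil2K\Lambda/\varepsilon\rceil$ probes give $x_t\le y$. ∎

### 6.1 Matching Best-k

For a fixed set $Q$ of at most $k$ queries, a union bound gives
$$P_l\Pr(D_l)\le P_l\sum_{v\in Q}\big(\Pr(Y_v=1\mid Y_l=1)-P_v\big)=\sum_{v\in Q}\operatorname{Cov}(Y_l,Y_v).$$
By (2), $\Gamma(Q)\le k\max_vc(v)$ in every conjunctive pipeline. So Lemma 6.1 applies with $K=k$ if we always probe a node of largest score. Thus we have:

**Theorem 6.2.** *For every $G\in$ DAG(∧), a deterministic strategy with $O(k\tau\Lambda(\Lambda+1/\varepsilon))$ queries leaves uncertainty at most $(1+\varepsilon)\mathrm{BEST}_k+\eta$. Each query is computed in polynomial time.*

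The benchmark here cannot be replaced by $\mathrm{OPT}_k$. Appendix B.6 proves the following.

**Theorem 6.3.** *Fix $\beta\in(0,1)$. Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time strategy with $2^{(\log n)^\beta}k$ queries guarantees uncertainty at most $\frac{65}{64}\mathrm{OPT}_k+1$ on DAG(∧) with $\Delta=3$.*

### 6.2 Noisy operators

The adaptive benchmark can be recovered, for any fan-in, if no confidence lies in $(1-\delta,1)$.

Run a $k$-query strategy $\pi$ on $X$. For each node found incorrect, blame the first faulty node of its lineage in some fixed order. If $D_l$ occurs, the first query with differing answers has all its faults in $A(l)$. So $A(l)$ contains a blamed node. At most $k$ nodes are blamed, and nodes of confidence 0 have stake 0. Hence (2) gives
$$\Gamma(\pi)\le k\max\{s_i:0<p_i<1\}.$$

If no such node has positive stake, the uncertainty is already zero. Otherwise take a maximizer, which is live. In its lineage take a node $j$ with $p_j<1$ whose proper ancestors all have confidence 1. Stakes do not decrease toward ancestors, so $j$ is also a maximizer.

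Since $Y_j=X_j$, one query does the work of a probe of $j$. Also $c(j)=(1-p_j)s_j\ge\delta s_j$. Lemma 6.1 with $K=k/\delta$ gives:

**Theorem 6.4.** *If $G\in$ DAG(∧) has no confidence in $(1-\delta,1)$, a deterministic strategy with $O(k\delta^{-1}\Lambda(\Lambda+1/\varepsilon))$ queries leaves uncertainty at most $(1+\varepsilon)\mathrm{OPT}_k+\eta$. Each query is computed in polynomial time.*

## 7 Conclusion

Tracing each error to a cause gives efficient, near-optimal strategies for conjunctive pipelines of arbitrary shape. For the adaptive benchmark, none of bounded fan-in, likely items and the absence of ∨-nodes can simply be dropped. Two questions remain open. Is the extra factor needed for inverse-polynomial accuracy $\log n$ or $\log^2n$? Can the guarantee of Theorem 6.2 be met by a fixed set of queries?

## A Discussion

**Uncertainty Metrics:** Replace $z(1-z)$ by a concave function $f$ with $f(0)=f(1)=0$. Let $f'$ be its right derivative, and suppose that
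$$f(z)-zf'(z)\ge\theta\,\frac{f(z)}{1-z}\qquad\text{for }\rho\le z<1.$$
Then Theorem 3.1 holds with $\theta\rho^2$ in place of $\rho^2$. In the stakes, replace $P_l$ by $f(P_l)/(1-P_l)$, and omit outputs that are already certain. It suffices to reprove Lemmas 5.1 and 5.2. Fix $l$ and write $P=P_l$.

For Lemma 5.1, let $\nu_1,\nu_0$ be the laws of the transcript given $Y_l=1,0$, and let $t$ be their total variation distance. The coupling of Section 4.2 gives $(1-P)t\le\Pr(D_l)$. The function $\phi(a,b)=(a+b)f(a/(a+b))$ is concave, homogeneous and nonnegative, so it is nondecreasing in each argument. Hence
$$\mathbb Ef(g_l)=\sum_o\phi\big(P\nu_1(o),(1-P)\nu_0(o)\big)\ge f(P)\sum_o\min(\nu_0(o),\nu_1(o))=(1-t)f(P).$$
This is (2) with $f(P_l)/(1-P_l)$ in place of $P_l$, and the rest of the proof is unchanged.

For Lemma 5.2, let $x$ be the probability that some probe returns a fault in $A(l)$. For each $i\in A(l)\cap A(S)$, pick $v\in S$ with $i\in A(v)$. If $i$ is the only fault in $A(l)\cup A(v)$, it is returned. These events are disjoint, so $x\ge\rho^2\sum_{i\in A(l)\cap A(S)}(1-p_i)$. Knowing just whether such a fault was returned already gains
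$$f(P)-(1-x)f\big(P/(1-x)\big)\ge x\big(f(P)-Pf'(P)\big).$$
Summing over outputs gives gain at least $\theta\rho^2F(S)$.

For entropy, $f(z)-zf'(z)=-\ln(1-z)\ge z$, and $f(z)/(1-z)\le-\ln(1-z)+z(1+\ln(1/z))$. So $\theta=1/(2+\ln(1/\rho))$ works. Stakes accurate to one percent suffice, since $1-1/e$ exceeds $1/2$ with room to spare. For classification error $\min(z,1-z)$ with $\rho\ge1/2$, we can take $\theta=1$.

**Internal Nodes:** Access to intermediate items is essential. In Theorem 5.5(c), replace each wide node by a binary tree and attach a leaf to each root. If only leaves may be queried, the problem is unchanged. So that version is hard even with $\Delta=2$ and $\rho\ge0.99$.

## B Proofs

In all reductions, outputs have weight 1, non-roots have confidence 1, and instances are sufficiently large.

### B.1 Theorem 5.4

For some $c_0>0$, set cover is NP-hard to approximate within $c_0$ times the logarithm of the instance size [14]. By taking polynomially many disjoint copies, we may assume that the optimum $\kappa$ is at least $\log m$, where $m$ is the number of elements. We try all values of $\kappa$.

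Make each element an output root that is faulty with probability $q=m^{-4}$. Give each set a balanced binary ∧-tree over its elements. Put $k=\kappa+\lceil\log m\rceil\le2\kappa$.

One strategy queries an optimal cover and descends from the first incorrect set to a faulty root. It then predicts that all other roots are correct. With $j$ faults its squared error is at most $\binom j2$. The posterior mean does at least as well, so $\mathrm{OPT}_k\le m^2q^2/2$. Since $\Gamma_k\le mq$, a strategy with the stated guarantee leaves uncertainty at most $2q/m$.

Run that strategy, answering "correct" every time. Suppose some element lies in none of the queried lineages. This transcript has probability at least $1-mq$, and it leaves that element with variance $q(1-q)$. The uncertainty then exceeds $q/2$, a contradiction.

The roots under any node lie in one set. So we obtain a cover of size at most $2c\kappa\log n$, which contradicts the hardness of set cover when $c$ is small. ∎

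### B.2 Common setup for Theorem 5.5

Take an instance of Assumption D with gap $\gamma=2^{-(\log N)^{\beta'}}$, where $\beta<\beta'<1$. We may assume $\kappa^2\ge1/\gamma$, since otherwise no-instances have no edges. Our pipelines have $n=N^{O(1)}$. So $g\le N$, and every fixed power of $g\log N$ is $o(1/\gamma)$. Put $\mu=1/400$, and let $S$ be the least power of two above $N^{12}$.

Each edge gets a *pool* of roots, and these are the only outputs. Each is faulty with the same probability $q\le1/2$. A pool has $\sigma$ faults in expectation, where $\mu/N^2\le\sigma\le\mu$. A run *hits* a pool if it queries one of its faulty roots.

**Lemma B.1.** *(i) The gain of a strategy is at least a quarter of the expected number of pools it hits.*

*(ii) Any strategy $\pi$ can be followed by at most $N^7$ queries to outputs, chosen from its transcript and fresh randomness, so that*
$$\Gamma(\pi)\le b\,\mathbb E[\text{number of pools hit}]+N^{-2},\qquad b=\lceil4\log N\rceil.$$

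*Proof.* (i) An output that is queried and faulty has $(g_l-P_l)^2\ge1/4$. Now use (1).

(ii) Let $Z$ be the set of faulty outputs. Draw $Z'$ independently from the posterior of $Z$ given the transcript. Then
$$\Gamma(\pi)\le\sum_l\mathbb E(1-g_l)^2=\mathbb E|Z\cap Z'|.$$
Query $Z'$ if $|Z'|\le N^7$. Since $\mathbb E|Z'|^2=\mathbb E|Z|^2\le N^4$, the other case contributes at most $N^{-3}$.

The number $K$ of faults in a pool satisfies
$$\mathbb E[K;\,K>b]\le(b+1)\,\mathbb E\tbinom K{b+1}\le\sigma^{b+1}/b!\le N^{-4}.$$
There are at most $N^2/2$ pools. A pool with $K\le b$ contributes at most $b$, and only if it is hit. ∎

Each construction below specifies a budget $k$. It also specifies a vertex set $O$ that can be computed while simulating a strategy on a sampled $X$. Write $e(O)$ for the number of edges inside $O$. We verify three properties.

- **(C1)** If there is a $\kappa$-clique, the benchmark has gain $\Omega(\sigma\kappa^2)$.
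- **(C2)** For any strategy with $gk$ queries, $|O|$ is at most a constant times $g\kappa\log N$, except with probability $N^{-3}$.
- **(C3)** Its gain is at most a constant times $\sigma\log N\,(\mathbb Ee(O)+1)$.

These properties suffice. In a yes-instance, an algorithm with the stated guarantee has $\mathbb Ee(O)=\Omega(\kappa^2/(g\log N))$, which tends to infinity. Since $e(O)\le N^2$, with probability at least $N^{-2}$ the set $O$ has the size in (C2) and spans $\Omega(\kappa^2/(g\log N))$ edges.

In a no-instance, averaging shows that any $s\ge\kappa$ vertices span at most $\gamma s^2/2$ edges, so no such set exists. Thus $N^3$ simulations distinguish the two cases.

### B.3 Parts (a) and (b)

**Construction:** Pools have $S$ roots, and $\sigma=\mu$. Each vertex has $M=N^2$ further roots called *keys*, each *active* with probability $1/M$. Active means correct in (a) and faulty in (b).

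For each edge $uv$ and each pair of keys $\alpha$ of $u$ and $\alpha'$ of $v$, build a gadget. It has one node for each pool root $a$, namely $a\wedge\alpha\wedge\alpha'$ in (a) and $a\vee\alpha\vee\alpha'$ in (b). A balanced binary ∧-tree combines these nodes.

If both keys are active, each gadget node is the AND of its pool roots. Otherwise its value does not depend on the pool. In (b), $\rho\ge1-\mu$. Put $k=2\kappa M$.

**(C1):** Query all keys of the clique. Each vertex has an active key with probability at least $1/2$. For each clique edge with active keys at both ends, use binary search in the corresponding gadget. This hits each clique pool with probability at least $\mu/8$. It uses at most $\kappa M+\kappa^2(\log S+2)\le k$ queries. Apply Lemma B.1(i).

**(C2):** A key is *touched* when it, or a node of one of its gadgets, is queried. Let $O$ be the set of vertices with a touched active key. No answer depends on a key before it is touched. So $|O|$ is dominated by $\mathrm{Bin}(2gk,1/M)$, which has mean $4g\kappa$. By a Chernoff bound, $|O|\le24g\kappa$ except with probability $N^{-3}$.

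**(C3):** Extend the strategy by Lemma B.1(ii). Fix an edge, the random seeds, and all bits outside its pool. Compare the actual run with the run in which this pool has no faults. If the edge does not end up inside $O$, the two runs agree until the first hit on this pool.

Such a hit therefore requires a fault among a fixed list of at most $gk+N^7\le2N^7$ roots. This has probability at most $2N^7\mu/S\le N^{-3}$. So the expected number of pools hit is at most $\mathbb Ee(O)+1$. ∎

### B.4 Part (c)

**Construction:** Put
$$d=\lceil100\mu^{-1}\log N\rceil,\qquad J=\lceil2^{2\mu^2d}\rceil,\qquad M=NJ,\qquad k=2\kappa dM.$$
Each pool is indexed by $t\in\{0,1\}^d$, and $\sigma=\mu$. Vertex $u$ has *blocks* $B_{u,1},\dots,B_{u,d}$. Each block has $M$ roots, each faulty with probability $\mu/M$.

For each edge $uv$, index $i$, and roots $\alpha\in B_{u,i}$ and $\alpha'\in B_{v,i}$, add an ∧-node called a *test*. Its parents are $B_{u,i}\setminus\{\alpha\}$, $B_{v,i}\setminus\{\alpha'\}$, and the pool roots with $t_i=1$. Then $\rho\ge1-3\mu>0.99$.

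**(C1):** Query all block roots of the clique. For a clique edge, call index $i$ good if both its blocks have at most one fault. For a good $i$, the test that omits those faults tells us whether the half $t_i=1$ of the pool has a fault.

An index is bad with probability at most $\mu^2$. So with probability at least $1/2$, at most $2\mu^2d$ indices are bad. In that case, run these tests and query the at most $J$ pool roots that are consistent with being the only fault.

Independently, the pool has exactly one fault with probability at least $\mu/2$. So it is hit with probability at least $\mu/4$. The total cost is at most $\kappa dM+\kappa^2(d+J)/2\le k$.

**(C2):** A block root is *touched* when it is queried or is omitted by a queried test. Put $u$ in $O$ once a faulty root of $u$ is touched, or once $M/2$ of its roots are touched. Call a block *dirty* if it has a fault.

For the analysis, reveal at the start all pools and which blocks are dirty. Reveal each root when it is touched, and all roots of a vertex when it enters $O$. This determines every answer, because a test involving a dirty block of a vertex still outside $O$ is incorrect.

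Given this information, a newly touched root of a vertex outside $O$ is faulty with probability at most
$$\frac{\mu/M}{1-(1-\mu/M)^{M/2}}\le\frac4M.$$
At most $2gk$ roots are touched. So $|O|$ is dominated by $4gk/M+\mathrm{Bin}(2gk,4/M)$, and a Chernoff bound gives (C2).

**(C3):** A block is dirty with probability at least $\mu/2$. So a given vertex has at least $\mu d/4$ dirty blocks, except with probability $e^{-\mu d/16}\le N^{-9}$.

Extend the strategy by Lemma B.1(ii). Fix an edge, an endpoint $u$, the seeds, and all bits outside the pool, such that $u$ has this many dirty blocks. For each index $i$ whose block at $u$ is not dirty, record whether the half $t_i=1$ has a fault. This record takes at most $2^{(1-\mu/4)d}$ values.

If $u$ never enters $O$, the record determines the run until the first hit on this pool. Each value of the record leads to at most $gk+N^7\le2N^7J$ queried roots. So the probability of a hit with $u\notin O$ is at most
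$$2^{(1-\mu/4)d}\cdot2N^7J\cdot\mu2^{-d}\le N^7\,2^{-(\mu/4-2\mu^2)d}\le N^{-17}.$$
Summing over edges and endpoints, the expected number of pools hit is at most $\mathbb Ee(O)+1$. ∎

### B.5 Part (d)

**Construction:** Put $\sigma=\mu/N^2$. The pool of $uv$ is an $S\times S$ grid, whose rows belong to $u$ and whose columns belong to $v$. Call rows and columns *lines*, and give each line a binary ∧-tree.

Number the lines of each vertex by distinct nonzero strings of $r=\lceil\log(NS+1)\rceil$ bits. For each vertex and bit position, build an *upper* binary ∧-tree over the lines whose bit is 1. The whole pipeline has at most $\mu$ faults in expectation, so $\rho\ge0.99$. Put $k=\kappa r$.

**(C1):** Query the final node of each upper tree of the clique. Put $m=\sigma\binom\kappa2$. For a root $l$ in a clique pool, let $B_l$ be the event that the answers are those produced when $l$ is the only fault. Those answers name both lines of $l$, so the events $B_l$ are disjoint.

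Their union requires either a fault in a clique pool or two faults in pools incident to the clique. Hence
$$\sum_l\Pr(B_l)\le m+(\sigma\kappa N)^2/2\le2m.$$
Also $\Pr(B_l,\ l\text{ faulty})\ge q(1-\mu)$. By (1) and Cauchy–Schwarz, the gain is at least
$$\sum_l\left(\frac{\Pr(B_l,\ l\text{ faulty})^2}{\Pr(B_l)}-q^2\right)\ge\frac{m^2(1-\mu)^2}{2m}-mq\ge\frac m4.$$

**(C2):** Given the algorithm's set $Q$, let $O$ be the set of vertices that have an upper-tree node in $Q$. Then $|O|\le g\kappa r$.

**(C3):** Fix $Q$ and extend it by Lemma B.1(ii). Each pool is hit with probability at most $\sigma$, which handles the edges inside $O$. The nodes of $Q$ outside upper trees depend on at most $gkS$ roots in total. Call these roots *special*.

Consider an edge $uv$ with $v\notin O$, and fix the seed and the bits outside its pool. The pool has two or more faults with probability at most $\sigma^2$. It has a special fault with probability at most $gkSq$.

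Otherwise any fault is unique, and the answers depend only on which line of $u$ contains it. So the appended queries range over at most $SN^7$ roots. Since $q=\sigma/S^2$, the probability of a hit is at most
$$\sigma^2+(gk+N^7)\sigma/S\le\sigma N^{-2}.$$
Thus the expected number of pools hit is at most $\sigma(e(O)+1)$. Since $N^{-2}=\sigma/\mu$, Lemma B.1(ii) gives (C3). ∎

### B.6 Theorem 6.3

We use Label Cover [1, 13]. For every $\beta'<1$, it is NP-hard under quasi-polynomial reductions to distinguish a satisfiable binary constraint system of size $N$ from one in which at most a fraction $\gamma=2^{-(\log N)^{\beta'}}$ of the constraints can be satisfied. The constraint graph can be made regular by duplicating the sides of the usual biregular instance.

Take $\beta'>\beta$ and $g=2^{(\log n)^\beta}$. Let there be $\kappa$ variables and $m$ constraints. We may assume $m\ge1/\gamma$.

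Use construction (a) of Appendix B.3, with keys for each variable–label pair and a pool for each constraint. Build a gadget for each pair of keys whose labels satisfy that constraint. Again $k=2\kappa M$.

If the system is satisfiable, the strategy of (C1), applied to a satisfying assignment, gains at least $\mu m/32\ge I(G)/32$. A strategy with the stated guarantee therefore gains at least $I(G)/64-1=\Omega(m)$.

The arguments for (C2) and (C3) apply unchanged, with $O$ now a set of variable–label pairs. So with inverse-polynomial probability, a simulation yields a set $O$ of at most $24g\kappa$ pairs that contains satisfying labels for an $\Omega(1/\log N)$ fraction of the constraints.

A no-instance has no such set. By regularity, variables with more than $t$ labels in $O$ meet at most a $48g/t$ fraction of the constraints. Choosing a random label from $O$ for every other variable shows that the remaining constraints contribute a fraction at most $t^2\gamma$. With $t=\gamma^{-1/3}$, the total is $o(1/\log N)$. ∎
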